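# Joint versus Per-Modality Routers: An Exponential Separation for Fusion with Missing Modalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Multimodal models are expected to predict from any combination of $M$ modalities. Mixture-of-experts (MoE) fusion layers replace each absent modality by a learnable embedding and route the result, using either one joint router or one router per modality. We prove a separation between these designs. For every well-conditioned Gaussian model, per-modality routers reach any fixed accuracy on all $2^M$ combinations with two affine experts and constant depth. For some of these models, $L$ joint Top-1 layers of $k$ affine or narrow feed-forward experts require $L(\log k)^2>M^{1-\delta}$. This holds for softmax and Laplace gating, with no restriction on the weights. For the Laplace gating Gaussian MoE of FuseMoE we find the exact exponent. If modalities are missing independently with probability $q$, then $2^{MH(q)+o(M)}$ experts always suffice, where $H$ is the binary entropy. With $2^{(1-\delta)MH(q)}$ experts, the total variation error can tend to one. The main tool for unrestricted weights is a dimension-free structure theorem for polyhedra of exponentially small Gaussian measure.

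## 1 Introduction

Multimodal records are rarely complete. In an intensive care unit, vital signs are taken for every patient, while notes, X-rays and ECGs exist only for some. Han et al. [1] call such inputs *FlexiModal data*. Their FuseMoE framework fills each gap with a learnable embedding and passes the result to sparse MoE layers. Many later systems build on this approach [2–4].

Its appeal is scalability: a small pool of experts should serve a number of modality combinations that doubles with each new modality. Whether it can do so has remained unclear. The optimal predictor changes with the combination, even when the complete data follow one linear model [10]. FuseMoE offers both joint and per-modality routers, and reports that the latter, trained with an entropy loss, cope better with missingness [1, Figure 4(c)]. Its theory, however, concerns parameter estimation from complete inputs. This leaves a basic question open:

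> *How many experts does each router design need in order to serve all combinations of modalities?*

**Table 1.** Theoretical results on this question.

| Work | Missing inputs | Routing | Result on model size |
|---|---|---|---|
| Han et al. [1] | ✗ | ✓ | None (estimation rates) |
| Le Morvan et al. [10, 11] | ✓ | ✗ | Upper bounds |
| Boix-Adserà and Rigollet [8] | ✗ | ✓ | Separation between single layers |
| This paper | ✓ | ✓ | Trade-off between depth and experts, and an exact exponent |

**Contributions.** We show that the answer depends on the router design far more than on the gating function. Per-modality routers need only two experts, because they can execute the NeuMiss iteration [11]. Our main results are lower bounds for joint routers. At constant depth, joint Top-1 routing needs $\exp(M^{1/2-\delta})$ experts, whatever its weights. The Gaussian MoE analyzed in [1] needs, to first order in the exponent, one expert for every typical combination of modalities. Both bounds hold for data that a single linear expert fits perfectly when nothing is missing.

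## 2 Fusion Stacks for FlexiModal Data

### 2.1 Sparse MoE Backbone

A layer with input $z$ has $k\ge2$ experts and assigns them scores

$$s_i(z)=\langle W_i,z\rangle+\beta_i\quad\text{(softmax)},\qquad s_i(z)=-\|W_i-z\|+\beta_i\quad\text{(Laplace)}.$$

The Gaussian gate, which uses $-\|W_i-z\|^2$, is a softmax gate because $\|z\|^2$ cancels.

A **Top-$K$ layer** selects the set $I(z)$ of the $K$ highest scores, breaking ties by index, and returns

$$\sum_{i\in I(z)}\frac{e^{s_i(z)}}{\sum_{i'\in I(z)}e^{s_{i'}(z)}}\,E_i(z),\qquad E_i(z)=B_iz+\psi_i(U_iz).\tag{1}$$

As in [1, Eq. (2)], Laplace Top-$K$ layers have $\beta_i=0$. The matrix $B_i$ and the measurable map $\psi_i$ are arbitrary, and $U_i$ has at most $h$ rows. Thus $h=0$ gives affine experts. Larger $h$ adds feed-forward networks of any depth whose first hidden layer has width at most $h$.

A **mixture layer** has affine experts. It draws one expert $i$ with probability proportional to $e^{s_i(z)}$ and returns $E_i(z)$.

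### 2.2 MoE Fusion Layer

**Missing Modalities.** The input is $X=(X^{(0)},\dots,X^{(M)})$. The *anchor* $x=X^{(0)}$ is always recorded, and $T\subseteq\{1,\dots,M\}$ is the set of missing modalities. Each recorded modality is padded with zeros to form a token. A missing modality $m$ is represented by an arbitrary learnable token $Z_m$. We write $\widetilde X$ for the concatenation of the tokens.

**Router Designs.** A *joint* layer acts on the whole concatenation. A *per-modality* layer acts on each token separately, using a shared pool of experts [1, Figure 2].

A *stack of depth $L$* consists of $L$ layers with a learnable affine map before, between and after them. These maps mix the tokens and are available to both designs. Hidden dimensions are arbitrary, and the output $F(\widetilde X)$ is a scalar. A stack is *direct* if $L=1$ and its first affine map is the identity. Its *route* is the sequence of expert selections that it makes.

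**Mixture Stacks.** A joint stack of mixture layers outputs $\widehat Y=F(\widetilde X)+N(0,\nu_r)$, where the variance depends on the route $r$. We denote the conditional density of $\widehat Y$ by $\widehat p$. The stack is *$\Lambda$-Lipschitz* if every score, with the earlier selections held fixed, is a $\Lambda$-Lipschitz function of the anchor.

The direct Laplace mixture is the model of [1, Eq. (4)]:

$$\widehat p(y\mid\widetilde X)=\sum_{i=1}^k\operatorname{softmax}\big(-\|W_i-\widetilde X\|+\beta_i\big)\,N(y\mid a_i^\top\widetilde X+b_i,\nu_i).\tag{2}$$

It is 1-Lipschitz for all values of its parameters.

## 3 Theoretical Contribution

**Problem Setup.** A *Gaussian model* is a centered, nondegenerate, jointly Gaussian pair $(X,Y)$. Its dimension and condition number are those of $\Sigma=\operatorname{Cov}(X)$. Each modality $m\ge1$ is missing with a fixed probability $q\in(0,1)$, independently of the others and of $(X,Y)$.

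Let $p$ be the conditional density of $Y$ given $T$ and the recorded modalities, and let $f$ be its mean. We measure error by

$$\mathcal E(F)=\mathbb E\big(F(\widetilde X)-f\big)^2\qquad\text{or}\qquad\mathbb E\,V(\widehat p,p),$$

where $V$ is the total variation distance.

**Notations.** We write $[M]=\{1,\dots,M\}$, $\mathbf 1_T$ for an indicator vector, and $\Pi_E$ for the Euclidean projection onto $E$. The standard Gaussian measure is $\gamma$, and its univariate density is $\varphi$. The binary entropy $H$ is measured in bits, and $\log$ is the natural logarithm. All limits are taken as $M\to\infty$.

We begin with the positive result.

**Theorem 3.1 (Per-modality routers).** *Let $\varepsilon\in(0,1)$, and consider a Gaussian model with condition number $\kappa$. For either gate, there is a per-modality Top-1 stack with two affine experts and depth $\lceil\frac14\sqrt\kappa\log(4/\varepsilon)\rceil$ such that*

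$$\mathbb E\big[(F(\widetilde X)-f)^2\mid T\big]\le\varepsilon\operatorname{Var}(Y)\qquad\text{for every }T\subseteq[M].$$

The proof is in Appendix C.1. Neither the depth nor the number of experts depends on $M$. The next theorem shows that joint routers cannot achieve this.

**Theorem 3.2 (Joint routers with arbitrary weights).** *Fix $q,\delta\in(0,1)$ and $A\ge1$. There are constants $\kappa,C,\varepsilon_0>0$ and, for every large $M$, a Gaussian model of dimension at most $M^C$ and condition number at most $\kappa$ with the following property. Every joint Top-$K$ stack with $h\le M^A$, $K^L\le M^A$ and $\mathcal E(F)\le\varepsilon_0\operatorname{Var}(Y)$ satisfies*

$$KL(\log k)^2>M^{1-\delta}.$$

*This holds for softmax stacks, for Laplace stacks with $K=1$, and for direct Laplace stacks.*

The proof is in Appendix C.2. The theorem has two consequences for Top-1 routing.

**(i) At constant depth,** a joint router needs $\exp(\Omega(M^{(1-\delta)/2}))$ experts. On the same model, per-modality routers need two.

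**(ii) With polynomially many experts,** a joint router needs depth $\Omega(M^{1-\delta}/\log^2M)$. This is nearly optimal. Appendix C.1 shows that depth $O(\lceil M/\log k\rceil)$ suffices when $\kappa$ and $\varepsilon$ are fixed.

For mixture stacks we can identify the exponent exactly.

**Theorem 3.3 (Entropy threshold).** *Fix $q,\delta\in(0,1)$ and $A\ge1$, and use either gate.*

*(a) Every Gaussian model admits a direct 1-Lipschitz mixture with at most $2^{MH(q)+o(M)}$ experts and $\mathbb EV(\widehat p,p)=o(1)$.*

*(b) There are Gaussian models, with dimension and condition number polynomial in $M$, on which every $M^A$-Lipschitz joint mixture stack with $k^L\le2^{(1-\delta)MH(q)}$ has*

$$\mathbb EV(\widehat p,p)=1-o(1).$$

*On these models, a per-modality Top-1 stack with two affine experts and depth $O(\log M)$ computes $f$ exactly. Adding Gaussian noise of fixed variance to its output gives total variation error $o(1)$.*

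The proof is in Appendix C.3, and the error terms are uniform over the stacks. Part (b) applies to model (2) with no condition on its parameters. At $q=1/2$, that model can need more than $1.99^M$ experts.

**Table 2.** Worst-case requirements. The first two rows assume a fixed condition number and accuracy.

| Design | Sufficient | Necessary |
|---|---|---|
| Per-modality Top-1 | $k=2,\ L=O(1)$ | — |
| Joint Top-1 | $L=O(\lceil M/\log k\rceil)$ | $L(\log k)^2>M^{1-\delta}$ |
| Laplace Gaussian MoE (2) | $k=2^{MH(q)+o(M)}$ | $k>2^{(1-\delta)MH(q)}$ |

**Why Counting Is Not Enough.** One might argue that different combinations have different regression slopes and therefore need different experts. This argument is false. The router sees the data, so its choice can itself carry the prediction.

**Proposition 3.4.** *There are Gaussian models with the following two properties. For some constant $r_0>0$, every ball of radius $r_0$ contains the regression slope on the anchor with probability at most $e^{-\Omega(M)}$. Yet for every fixed $\varepsilon>0$, a direct softmax Top-1 stack with $\exp(O(\sqrt M\log^2M))$ affine experts has $\mathcal E(F)\le\varepsilon$.*

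The proof is in Appendix C.4. A lower bound must therefore limit what the router can compute, and it must do so when there are far more experts than input dimensions. We construct models in which $f$ varies along a direction $v(T)$ that is nearly orthogonal to almost any fixed small subspace. We then show that typical routing cells contain long segments nearly parallel to $v(T)$, on which the stack cannot follow $f$.

## 4 Discussions and Limitations

A per-modality layer makes $M$ routing decisions in parallel. Our results show that a joint router can replace them only at a large cost in experts or depth. This gives a theoretical reason to prefer per-modality routers when there are many modalities, and the reason applies to both gates.

Several limitations remain. For unrestricted weights at constant depth, we locate $\log k$ only between $M^{1/2-\delta}$ and $O(M)$. Laplace Top-$K$ averaging with $K\ge2$ is covered only for direct stacks, and attention layers are not covered. Some bound on the nonlinear width $h$ is needed, since a wide ReLU layer can itself imitate multiplication by the missingness mask [11]. Finally, the results concern representation as $M\to\infty$, in a dimension that is a large power of $M$. They do not address training or give numerical predictions for four-modality benchmarks.

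# Appendix

## A Related Works

**Missing Modalities.** Constant imputation is consistent for sufficiently rich learners [9]. For Gaussian linear models, a network of exponential width suffices [10], and so does a deep network that repeatedly multiplies by the missingness mask [11]. Theorem 3.1 is the latter construction, implemented by routers and accelerated with Chebyshev polynomials. Sample complexity under missingness is studied in [12, 13]. Among MoE systems, Flex-MoE [2] assigns experts to modality combinations. Theorem 3.3 shows that the resulting count is essentially optimal in the worst case for model (2).

**MoE Theory.** Much existing theory concerns estimation [1, 5–7]. The closest expressivity result is [8], which separates single layers with different numbers of active experts. Our target is a scalar Bayes predictor, and our competitors may be deep. Proposition 3.4 shows that counting expert configurations does not suffice in this setting.

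**Gaussian Polyhedra.** Nazarov bounded the Gaussian surface area of a polyhedron in terms of its number of facets (see [14]). The effect of dilation on its measure is studied in [15]. Routing cells have exponentially small measure, so we need an estimate relative to that measure, which we prove in Appendix D. Its closest Boolean analogue is the satisfiability coding lemma [16]. The construction in Proposition 3.4 is in the spirit of Raz's square-root communication protocol [17] and of polyhedral approximations to the ball [15].

## B The Random-Walk Data Model

Fix an integer $b\ge1$, a list of $N$ tuples $j=(j_1,\dots,j_b)\in[M]^b$, step sizes $\tau_1,\dots,\tau_b\in(0,1]$, and $c>0$. For each entry $j$ of the list, take an independent Gaussian random walk

$$S_{j,0}\sim N(0,1),\qquad S_{j,i}-S_{j,i-1}\sim N(0,\tau_i^2).$$

The anchor is $x=(S_{j,0})_j\in\mathbb R^N$. Modality $m$ records every $S_{j,i}$ with $j_i=m$. The response is $Y=c\sum_jS_{j,b}$ plus independent $N(0,\tau_1^2)$ noise.

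The matrix $\Sigma$ has one block per walk. Each block has trace at most $(b+1)^2$, and its tridiagonal inverse has norm at most $4/\min_i\tau_i^2$. Hence

$$\kappa\le4(b+1)^2/\min_i\tau_i^2.\tag{3}$$

Let $\ell(j)$ be the last recorded time of walk $j$. Since the increments are independent, the Bayes predictor carries the last observation forward:

$$f=c\sum_jS_{j,\ell(j)},\qquad\operatorname{Var}(Y\mid T,\text{recorded data})=\tau_1^2+c^2\sum_j\sum_{i>\ell(j)}\tau_i^2.\tag{4}$$

In particular, the slope of $f$ on the anchor is

$$a_T=c\,\mathbf 1_{J(T)},\qquad J(T)=\{j:j_1,\dots,j_b\in T\}.\tag{5}$$

Call $T$ *typical* if $\big||T|-qM\big|\le M^{2/3}$. This event has probability $1-o(1)$, and each typical set has probability $2^{-MH(q)+O(M^{2/3})}$.

We use the following form of the Johnson bound from coding theory.

**Lemma B.1.** *Let $v(T)$ be a unit vector for each typical $T$, and let $\mu\in(0,1)$. Suppose that, for every typical $T'$,*

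$$\mathbb P\big(T\text{ typical},\ |\langle v(T),v(T')\rangle|>\mu\big)\le\zeta.\tag{6}$$

*Then every fixed subspace $E$ of dimension at most $s$ satisfies*

$$\mathbb P\big(T\text{ typical},\ \|\Pi_Ev(T)\|^2>2s\mu\big)\le\zeta/\mu.$$

*Proof.* Among the sets in this event, choose a maximal family $T_1,\dots,T_n$ whose vectors have pairwise inner products at most $\mu$ in absolute value. Their Gram matrix has norm at most $1+n\mu$. If $n\ge1$, then

$$2s\mu n<\sum_i\|\Pi_Ev(T_i)\|^2\le s(1+n\mu),$$

so $n<1/\mu$. By maximality, every $T$ in the event has $|\langle v(T),v(T_i)\rangle|>\mu$ for some $i$. Now apply (6). ∎

## C Proof of Theoretical Results

### C.1 Proof of Theorem 3.1

**Stage 1 - Masking by routers.** Give each token a data register, a work register and a flag. Recorded modalities have flag 0. The missing embedding has flag 1 and zeros elsewhere.

Let $W_1=0$, and let $W_2$ be the unit vector of the flag. For the softmax gate, also set $\beta_1=0$ and $\beta_2=-1/2$. Both gates then select expert 2 exactly on the missing tokens. Let expert 1 be the identity, and let expert 2 erase the work register. One layer thus multiplies the work vector by the diagonal 0–1 matrix $D$ of recorded coordinates. The data registers hold $DX$ throughout.

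**Stage 2 - Polynomial approximation.** Let $O$ be the set of recorded coordinates and put $w=\mathbb E[XY]$. Then $f=w_O^\top\Sigma_{OO}^{-1}X_O$. The Chebyshev construction gives a polynomial $Q$ of degree at most $L$ with

$$|1-uQ(u)|\le2\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{L+1}\le2e^{-2L/\sqrt\kappa}$$

on the smallest interval containing the spectrum of $\Sigma$. This interval also contains the spectrum of $\Sigma_{OO}$.

Horner's rule computes $F=w^\top Q(D\Sigma)DX=w_O^\top Q(\Sigma_{OO})X_O$ using $L$ masking layers and fixed affine maps. For the stated depth,

$$\mathbb E[(F-f)^2\mid T]\le4e^{-4L/\sqrt\kappa}\,w_O^\top\Sigma_{OO}^{-1}w_O\le\varepsilon\operatorname{Var}(Y).\qquad∎$$

We record two further uses of Stage 1.

*Exact computation for random walks.* Store estimates $\widehat S_j=S_{j,0}$ in the anchor's work register. At step $i=1,\dots,b$, write the stored value of $S_{j,i}$ minus $\widehat S_j$ into the work register of modality $j_i$. Apply one masking layer and add the result to $\widehat S_j$. After $b$ layers we have $\widehat S_j=S_{j,\ell(j)}$, which gives $f$ by (4).

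*Simulation by joint routers.* One joint Top-1 layer can mask any group of $\lfloor\log_2k\rfloor$ modalities. It uses one expert for each flag pattern of the group and selects the nearest pattern. Hence $\lceil M/\lfloor\log_2k\rfloor\rceil$ joint layers simulate one masking layer.

### C.2 Proof of Theorem 3.2

**Stage 1 - The model and its hidden direction.** Let $b=\lceil4(2A+11)/\delta\rceil$. Use all $N=M^b$ tuples, with $\tau_i=1$ and $c=N^{-1/2}$. Then $\kappa\le4(b+1)^2$ and $\operatorname{Var}(Y)=b+2$. By (5), $a_T=(\mathbf 1_T/\sqrt M)^{\otimes b}$, so $\|a_T\|\le1$. Define

$$y_T=\mathbf 1_T-q\mathbf 1,\qquad v(T)=(y_T/\|y_T\|)^{\otimes b}.$$

Uniformly over typical $T$, we have $\|y_T\|^2=(1+o(1))q(1-q)M$ and

$$\langle a_T,v(T)\rangle\to a_0:=(q(1-q))^{b/2}.\tag{7}$$

Hoeffding's inequality gives $\mathbb P(|\langle u,y_T\rangle|>s)\le2e^{-2s^2}$ for every unit vector $u$. For large $M$, condition (6) therefore holds with

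$$\mu=M^{-b\delta/4},\qquad\zeta=2\exp\big(-q(1-q)M^{1-\delta/2}\big).$$

Condition on all of $X^{(1)},\dots,X^{(M)}$, whether recorded or not. Then $x=\bar x+g/\sqrt2$, where $\bar x=(S_{j,1}/2)_j$ is fixed and $g\sim\gamma$ is independent of $T$.

Suppose that $KL(\log k)^2\le M^{1-\delta}$, and set $t=\log(20k^{KL})$. Both $t$ and $KL$ are $O(M^{1-\delta})$.

**Stage 2 - The geometry of a route.** Fix a route $r=(I_1,\dots,I_L)$, and force the stack to follow it. Let $A_0,\dots,A_L$ be the linear parts of the affine maps, and let $\iota$ be the inclusion of the anchor coordinates. Define spaces of matrices

$$\mathcal M_0=\operatorname{span}\{A_0\iota\},\qquad\mathcal M_l=\operatorname{span}\{A_lB_{l,i}G:\ i\in I_l,\ G\in\mathcal M_{l-1}\}.$$

Then $\dim\mathcal M_l\le K^l$. Let $E_r\subseteq\mathbb R^N$ be spanned by:

- the rows of $U_{l,i}G$ and $W_{l,i}^\top G$, for $l\le L$, $i\in I_l$ and $G\in\mathcal M_{l-1}$;
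- the row vectors in $\mathcal M_L$;
- the vector $\bar x$.

For $i\in I_l$ and $i'\notin I_l$, define the *comparison space*

$$\{G^\top(W_{l,i}-W_{l,i'}):G\in\mathcal M_{l-1}\}.$$

The route has at most $KLk\le e^t$ comparison spaces. Neither they nor $E_r$ depend on $T$.

Now fix $T$ and a *fiber*, meaning a value of $\Pi_{E_r}g$. We claim that, on this fiber, the input to layer $l$ is affine in $x$ with linear part in $\mathcal M_{l-1}$. This is clear for $l=1$. If it holds for layer $l$, then $U_{l,i}z$ and $\langle W_{l,i},z\rangle$ are constant on the fiber for $i\in I_l$. For softmax gates, and whenever $K=1$, the weights in (1) are also constant. The claim follows by induction, and in these cases the output is constant on the fiber.

For a direct Laplace stack, the scalar output of each selected expert is constant on the fiber. Each selected squared distance equals a constant plus $\|g\|^2/2$, because $\bar x\in E_r$. So in every case:

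$$\text{on a fiber, the forced output depends only on }\|g\|^2.\tag{8}$$

The stack takes route $r$ when all its score comparisons hold. For either gate, each comparison is a linear inequality on the fiber. Up to a null set, the part of the fiber that takes route $r$ is therefore a polyhedron $P\subseteq E_r^\perp$. It has at most $e^t$ constraints, with normals $\Pi_{E_r^\perp}u_i$, where each $u_i$ lies in one comparison space.

**Stage 3 - Avoiding all small spans.** Consider every sum of some $E_r$ with at most $2t+1$ comparison spaces of $r$. For large $M$, each sum has dimension at most

$$\big(L(h+1)+2t+2\big)K^L+1\le M^{2A+1}.$$

The number of these sums is at most

$$k^{KL}(KLk+1)^{2t+1}=\exp\big(O(M^{1-\delta}\log M)\big).$$

By Lemma B.1 and a union bound, with probability $1-o(1)$ the set $T$ is typical and

$$\|\Pi_Ev(T)\|\le\rho:=\sqrt2\,M^{-5}\qquad\text{for every such sum }E.\tag{9}$$

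Fix such a $T$ and write $v=v(T)$.

**Stage 4 - The error inside a cell.** Suppose that a polyhedron $P$ from Stage 2 has $\gamma(P)\ge e^{-t}$. Apply Proposition D.1 in $E_r^\perp$ to obtain a subspace $V_P$ spanned by at most $2t$ normals. Put

$$E=E_r+V_P,\qquad e=\Pi_{E^\perp}v/\|\Pi_{E^\perp}v\|.$$

By (9), $\|e-v\|\le2\rho$. Each vector $\Pi_{E^\perp}u_i$ belongs to one of the sums in (9), so

$$|\langle u_i,e\rangle|\le2|\langle\Pi_{E^\perp}u_i,v\rangle|\le2\rho\operatorname{dist}(u_i,E).$$

Since $\rho t^5\to0$, Proposition D.1 applies to $e$ for large $M$. At least half of the mass of $P$ therefore lies on lines $\{g_0+ye\}$, with $g_0\perp e$, that stay in $P$ for all $|y|\le1$.

On such a line, the forced output is an even function of $y$ by (8). By (7), $f$ has slope $\langle a_T,e\rangle/\sqrt2\ge a_0/2$ along the line. Even and odd functions are orthogonal, so

$$\int_{-1}^1(F-f)^2\varphi(y)\,dy\ge\frac{a_0^2}4\int_{-1}^1y^2\varphi(y)\,dy\ge\frac{0.19\,a_0^2}4.$$

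The one-dimensional Gaussian mass of $P$ on any line is at most 1. Integrating over the lines gives

$$\int_P(F-f)^2\,d\gamma\ge\frac{0.19\,a_0^2}8\,\gamma(P).$$

Over all routes and fibers, the polyhedra with $\gamma(P)<e^{-t}$ carry probability at most $k^{KL}e^{-t}=1/20$. We sum over the remaining ones and then average over $T$ and the conditioned modalities. For large $M$, this gives $\mathcal E(F)\ge a_0^2/50$. The theorem follows with $\varepsilon_0=a_0^2/(60(b+2))$. ∎

### C.3 Proof of Theorem 3.3

**Part (a).** Let each missing embedding be zero except for a flag of size $\lambda$. For each typical set $T'$, create an expert whose mean and variance are the true conditional ones for $T'$. Let $W_{T'}$ be the corresponding vector of flags. Then

$$\|W_{T'}-\widetilde X\|^2=\|DX\|^2+\lambda^2|T\triangle T'|.$$

As $\lambda\to\infty$, the Laplace gate with zero biases concentrates on $T'=T$ whenever $T$ is typical. So does the softmax gate with $\beta_{T'}=-\|W_{T'}\|^2/2$, whose scores do not depend on the anchor. By dominated convergence, the error can be made at most $\mathbb P(T\text{ not typical})+1/M$. There are at most $2^{MH(q)+o(M)}$ typical sets.

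**Part (b).**

**Stage 1 - The model.** Choose $0<\eta<\min(1-q,1/4)$ with $H(2\eta)\le\delta H(q)/4$. Choose $b=\lceil C_1\log M\rceil$ with $C_1$ so large that

$$\mu:=3(1-\eta)^b\qquad\text{satisfies}\qquad\rho:=\sqrt{2(M+1)\mu}\le M^{-A-3}.$$

Set $\alpha=q^b$ and $N=\lceil M/\alpha^4\rceil$, and draw $N$ independent uniform tuples. By Hoeffding's inequality, with probability at least $1-2^{M+1}e^{-2M}>0$,

$$\Big|\frac{|J(T)|}N-\Big(\frac{|T|}M\Big)^b\Big|\le\alpha^2\qquad\text{for all }T\subseteq[M].\tag{10}$$

Fix such a list. Take $c=(N\alpha)^{-1/2}$, $\tau_1=1/M$, and $\tau_i=\alpha/M$ for $i\ge2$. The dimension is polynomial in $M$, and by (3) so is the condition number.

For typical $T$, (10) gives $|J(T)|=(1+o(1))N\alpha$. The conditional variance in (4) is then $(2+o(1))/M^2$. Together with the exact computation in Appendix C.1, this proves the claim about per-modality routers.

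Put $v(T)=\mathbf 1_{J(T)}/\sqrt{|J(T)|}$, so that $a_T=(1+o(1))v(T)$. Let $T$ and $T'$ be typical, and note that $J(T)\cap J(T')=J(T\cap T')$. If $|T\cap T'|\le(1-\eta)qM$, then (10) gives

$$0\le\langle v(T),v(T')\rangle\le(1+o(1))\big((1-\eta)^b+\alpha\big)\le\mu.$$

Otherwise $|T\triangle T'|\le2\eta M$ for large $M$. For fixed $T'$, this allows at most $2^{MH(2\eta)}$ sets $T$. Hence (6) holds with $\zeta=2^{-(1-\delta/2)MH(q)}$. Writing $R=k^L$ for the number of routes, we obtain

$$R\zeta/\mu=e^{-\Omega(M)}.\tag{11}$$

Also $L\le M$, since $k\ge2$.

**Stage 2 - A direction for each route.** Let $\omega$ consist of $T$ and the recorded modalities other than the anchor. From now on, $T$ is typical and $v=v(T)$.

Given $\omega$, we can write $x=\bar x+\Gamma g$, where $g\sim\gamma$ and $\Gamma$ is diagonal. The entries of $\Gamma$ lie in $[1/(2M),1]$, because revealing the rest of a walk leaves its starting point with variance $\tau_1^2/(1+\tau_1^2)$. They equal 1 on $J(T)$, so $\Gamma v=v$.

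On route $r$, the output is $\langle o_r,x\rangle$ plus a function of $\omega$ plus independent noise. The vector $o_r$ does not depend on $\omega$. By Lemma B.1 and (11), with probability $1-o(1)$ every route satisfies

$$|\langle\Gamma o_r,v\rangle|=|\langle o_r,v\rangle|\le\rho\|o_r\|\le2M\rho\|\Gamma o_r\|.$$

On this event, let $e_r$ be the normalized projection of $v$ onto $(\Gamma o_r)^\perp$. Then $\|e_r-v\|\le4M\rho$. When $g$ moves along $e_r$, the output of route $r$ is unchanged, while $f$ has slope at least $1/2$.

**Stage 3 - Stability of the routing probabilities.** There are at most $2R$ score functions, one for each route prefix and next expert. Condition on the complete input $X$, which is independent of $T$.

For a fixed prefix, the layer input $z$ is an affine function of $\mathbf 1_T$, and its Jacobian in $x$ is fixed. The gradient of a score in $z$ is either $W_i$ or a scalar multiple of $z-W_i$; we define it as 0 at a Laplace singularity. As $T$ varies, the gradient in $x$ therefore stays in a fixed subspace of dimension at most $M+1$.

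Put $\Lambda=M^A$. Let $\mathcal B$ be the event that $T$ is typical and some score has $|\langle\nabla_xs,v\rangle|>\rho\Lambda$. This event is determined by $(\omega,g)$. By Lemma B.1 and (11), $\mathbb P(\mathcal B)=e^{-\Omega(M)}$.

For every Borel set $G$ and vector $w$, the Cauchy–Schwarz inequality gives

$$\gamma(G+w)\le e^{\|w\|^2/2}\,\gamma(G)^{1/2}.\tag{12}$$

Hence $\mathbb P((\omega,g+uv)\in\mathcal B)=e^{-\Omega(M)}$, uniformly over $|u|\le1$. Define

$$\Xi=\max_s\sup_{|u|\le1}|s(g+uv)-s(g)|.$$

Integrating the directional derivatives shows that $\mathbb E[\Xi;\,T\text{ typical}]\le2\rho\Lambda+\Lambda e^{-\Omega(M)}$.

Let $\pi_r(g)$ be the probability of route $r$. Changing all scores by at most $\Delta$ changes a log-softmax by at most $2\Delta$. For every $r$ and $|u|\le1$, it follows that

$$|\log\pi_r(g+ue_r)-\log\pi_r(g)|\le2L(\Xi+4M\rho\Lambda).$$

The right side tends to zero in probability. Thus, with probability $1-o(1)$, the point $g$ is *stable*, meaning that

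$$\pi_r(g+ue_r)\ge\tfrac12\pi_r(g)\qquad\text{for all }r\text{ and }|u|\le1.$$

**Stage 4 - Anti-concentration.** Fix $\omega$, a route $r$, the output noise, and a line $\{g_0+ye_r\}$ with $g_0\perp e_r$. Let $m_0=\int\pi_r(g_0+ye_r)\varphi(y)\,dy$. If $g=g_0+ye_r$ is stable, then

$$m_0\ge\tfrac12\pi_r(g)\varphi(y)\int_{-1}^1e^{-u^2/2}\cosh(uy)\,du\ge\tfrac12\pi_r(g)\varphi(y).$$

By Stage 2, the condition $|\widehat Y-f|\le M^{-1/2}$ confines $y$ to an interval of length $4M^{-1/2}$. The stable points of this interval carry mass at most $8M^{-1/2}m_0$. Integrating over the lines and summing over the routes gives

$$\mathbb P(|\widehat Y-f|\le M^{-1/2})\le8M^{-1/2}+o(1).$$

On the other hand, $\mathbb P(|Y-f|\le M^{-1/2})\to1$ by the variance computation in Stage 1. The difference of these two probabilities is a lower bound on $\mathbb EV(\widehat p,p)$. ∎

### C.4 Proof of Proposition 3.4

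Take $b=1$, all $N=M$ tuples, $\tau_1=1$ and $c=M^{-1/2}$. Then $\|a_T-a_{T'}\|^2=|T\triangle T'|/M$, which gives the first property. Use the flagged embedding of Appendix C.1, and put $\Phi=M^{-1/2}\sum_{j\in T}x_j$. The difference $f-\Phi$ is linear in $\widetilde X$.

Fix $\lambda,\theta>0$, a finite grid $\mathcal G\subset\mathbb R$, and $p_0>\theta\max_{u\in\mathcal G}|u|$. Index the experts by $u\in\mathcal G$ and by vectors $\sigma\in\{-1,0,1\}^M$ with at most $\sqrt M\log M$ nonzero entries. Their number is $\exp(O(\sqrt M\log^2M))$. Expert $(u,\sigma)$ outputs $f-\Phi+u$ and has unnormalized weight

$$e^{\beta_u}\prod_{j:\sigma_j\ne0}\frac{p_0+\sigma_j\theta u}{\sqrt M}\exp\big(\lambda\sigma_jx_j-\tau\mathbf 1\{j\notin T\}\big).$$

The logarithm of this weight is affine in $\widetilde X$. We first analyze the mixture layer in the limit $\tau\to\infty$, without the sparsity restriction on $\sigma$.

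The total weight of level $u$ is

$$e^{\beta_u}\prod_{j\in T}\big(1+M^{-1/2}\xi_j(u)\big),\qquad\xi_j(u)=2p_0\cosh(\lambda x_j)+2\theta u\sinh(\lambda x_j)>0.$$

Set $\beta_u=\frac q2\mathbb E\xi_1(u)^2-\theta\lambda u^2$ and $\Phi'=M^{-1/2}\sum_{j\in T}\sinh(\lambda x_j)/\lambda$. Use $|\log(1+y)-y+y^2/2|\le y^3$ for $y\ge0$, together with the law of large numbers. Up to a term that does not depend on $u$, the log-weight equals

$$-\theta\lambda(u-\Phi')^2+o_{\mathbb P}(1).$$

Given $u$ and the input, the expected number of nonzero entries of $\sigma$ is at most $M^{-1/2}\sum_j\xi_j(u)=O_{\mathbb P}(\sqrt M)$. The sparsity restriction therefore changes the law of $u$ by $o_{\mathbb P}(1)$ in total variation.

Next, $\mathbb E(\Phi-\Phi')^2\le\mathbb E(x_1-\sinh(\lambda x_1)/\lambda)^2$, which tends to zero as $\lambda\to0$. For fixed $\lambda$, the fourth moments of $\Phi$ and $\Phi'$ are bounded uniformly in $M$. Choose, in this order, $\lambda$ small, the grid wide and fine, $\theta$ large, $M$ large, and $\tau$ large. We obtain $\mathbb E(u-\Phi)^2\le\varepsilon$.

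Finally, drawing from a softmax is the same as Top-1 selection after adding independent Gumbel variables to the biases. Some realization of these variables has error no larger than the average. ∎

## D Long Segments in Gaussian Polyhedra

A routing cell can be extremely thin in some directions. The following result says that a few of its normals account for all such directions. Its constants do not depend on the dimension.

**Proposition D.1.** *There is an absolute constant $c_0>0$ with the following property. Let $t\ge2$, and let $P=\{g:\langle u_i,g\rangle\le b_i\ \forall i\}$ have at most $e^t$ constraints and $\gamma(P)\ge e^{-t}$. Then there is a subspace $V_P$, spanned by at most $2t$ of the $u_i$, for which the following holds. If a unit vector $e$ satisfies*

$$|\langle u_i,e\rangle|\le c_0t^{-5}\operatorname{dist}(u_i,V_P)\qquad\text{for all }i,$$

*then at least half of the Gaussian mass of $P$ lies on lines $\{g_0+ye\}$, with $g_0\perp e$, that stay in $P$ for all $|y|\le1$.*

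*Proof.* Discard the constraints with zero normal; if none remain, the claim is trivial. Throughout, $C$ denotes an absolute constant whose value may change. Let $\gamma_P$ be $\gamma$ conditioned on $P$, with mean $\bar g$ and covariance $\Omega$. Set

$$m_i=b_i-\langle u_i,\bar g\rangle,\qquad Q=P-\bar g=\{z:\langle u_i,z\rangle\le m_i\ \forall i\}.$$

**Stage 1 - Few directions are thin.** We have $\mathrm{KL}(\gamma_P\|\gamma)=-\log\gamma(P)\le t$. Marginalization decreases relative entropy, and Gaussians maximize entropy at a given covariance. For the compression $\Omega_E$ of $\Omega$ to any subspace $E$, this gives

$$\|\Pi_E\bar g\|^2+\operatorname{tr}\Omega_E-\dim E-\log\det\Omega_E\le2t.\tag{13}$$

In particular, $\|\bar g\|^2\le2t$ and $\Omega\succeq e^{-2t-1}I$.

Under $\gamma_P$, each slack $b_i-\langle u_i,g\rangle$ is nonnegative and has a log-concave density. The standard deviation of such a variable is at most its mean [18]. Hence

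$$u_i^\top\Omega u_i\le m_i^2.\tag{14}$$

It follows that $Q$ contains the centered ball of radius $e^{-t-1}$.

Choose vectors $u_i/m_i$ greedily, each at distance more than 3 from the span of the earlier ones. Suppose that $s$ vectors are chosen, and let $V_P$ be their span. Their Gram determinant is at least $9^s$. By (14) and Hadamard's inequality, their Gram determinant with respect to $\Omega$ is at most 1. Thus $\det\Omega_{V_P}\le9^{-s}$, and (13) gives $s(\log9-1)\le2t$. So $s\le2t$, and the stopping rule gives

$$\operatorname{dist}(u_i,V_P)\le3m_i\qquad\text{for all }i.\tag{15}$$

**Stage 2 - Projection uses few normals.** Let $r(z)=z-\Pi_Qz$. Let $\mathcal N(z)$ be the span of the normals that are active at $\Pi_Qz$, and put $s(z)=\dim\mathcal N(z)$. The map $r$ is Lipschitz, and $r(z)\in\mathcal N(z)$. For almost every $z$, its Jacobian is the orthogonal projection onto $\mathcal N(z)$ [20]. For $y\sim\gamma$ and $\sigma\in[1,2]$, Gaussian integration by parts therefore gives

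$$\mathbb E\langle y,r(\sigma y)\rangle=\sigma\,\mathbb Es(\sigma y).\tag{16}$$

Put $\Delta(\sigma)=\mathbb E\|r(\sigma y)\|^2$. Talagrand's inequality $W_2^2(\gamma_P,\gamma)\le2\,\mathrm{KL}(\gamma_P\|\gamma)$ [19], together with $\|\bar g\|^2\le2t$, gives $\Delta(1)\le8t$.

Let $\Theta(y)$ be the maximum of $\|\Pi_Ey\|^2/\dim E$ over all nonzero subspaces $E$ spanned by normals. There are at most $e^{ts}$ such subspaces of dimension $s$, and $\mathbb P(\chi_s^2>su)\le2^{s/2}e^{-su/4}$. A union bound gives $\mathbb E\Theta^2\le Ct^2$.

The function $y\mapsto\|r(\sigma y)\|$ is 2-Lipschitz, so Gaussian concentration gives $\mathbb E\|r(\sigma y)\|^4\le C(\Delta(\sigma)+1)^2$. Moreover,

$$\langle y,r(\sigma y)\rangle\le\|r(\sigma y)\|\sqrt{s(\sigma y)\,\Theta(y)}.$$

Combining these bounds with (16), and applying Cauchy–Schwarz twice, we get

$$\mathbb Es(\sigma y)\le\mathbb E\big[\|r(\sigma y)\|^2\Theta(y)\big]\le Ct(\Delta(\sigma)+1).$$

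Since $\nabla\|r\|^2=2r$, we also have $\Delta'(\sigma)=2\sigma\,\mathbb Es(\sigma y)\le Ct(\Delta(\sigma)+1)$. At $\sigma=1+1/t$, Grönwall's inequality yields

$$\Delta(\sigma)\le Ct,\qquad\mathbb Es(\sigma y)\le Ct^2.\tag{17}$$

**Stage 3 - Shrinking the polyhedron.** Keep $\sigma=1+1/t$. By (17) and Markov's inequality, with probability at least $1/2$ the vector $r(\sigma y)$ has norm at most $C\sqrt t$ and lies in the span of at most $Ct^2$ normals.

The set of all such vectors has a net of resolution $e^{-t-1}/(2t)$ with at most $e^{Ct^3}$ points. A centered ball of that radius lies in $Q/(2t)$. Hence some net point $w$, with $\|w\|\le C\sqrt t$, satisfies

$$\mathbb P\Big(\sigma y-w\in\big(1+\tfrac1{2t}\big)Q\Big)\ge e^{-Ct^3}.$$

For $0\le\epsilon<1$, define

$$P_\epsilon=\bar g+(1-\epsilon)Q=\{g:b_i-\langle u_i,g\rangle\ge\epsilon m_i\ \forall i\}.$$

With $\lambda=1/(2t+2)$, the probability above is the Gaussian measure of a translate of $P_\lambda$ by a vector of norm at most $C\sqrt t$. By (12), $\gamma(P_\lambda)\ge e^{-Ct^3}$.

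For $\epsilon\le\lambda$, we have $P_\epsilon=(1-\epsilon/\lambda)P+(\epsilon/\lambda)P_\lambda$. Log-concavity of $\gamma$ now gives the relative estimate

$$\gamma(P_\epsilon)\ge\gamma(P)^{1-\epsilon/\lambda}\,\gamma(P_\lambda)^{\epsilon/\lambda}\ge e^{-C\epsilon t^4}\gamma(P).\tag{18}$$

**Stage 4 - Conclusion.** Take $\epsilon=12c_0t^{-9/2}$. If $c_0$ is small enough, then $\epsilon\le\lambda$, and (18) gives $\gamma_P(P_\epsilon)\ge3/4$. Also,

$$\gamma_P\big(|\langle g,e\rangle|>3\sqrt t\big)\le2\exp(t-9t/2)\le1/4.$$

So at least half of the mass of $P$ lies on points $g\in P_\epsilon$ with $|\langle g,e\rangle|\le3\sqrt t$.

By (15) and the hypothesis on $e$, moving such a point along $e$ by at most $4\sqrt t$ changes $\langle u_i,g\rangle$ by at most $\epsilon m_i$. The point therefore stays in $P$. These moves reach every point of its line with coordinate $|y|\le1$. ∎
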